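# FedASMU Revisited: A Short Convergence Proof for Asynchronous Federated Learning with a Corrected Heterogeneity Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Federated Learning (FL) lets a server aggregate local models as they arrive. The convergence theorem of FedASMU (Liu et al. 2024) claims a vanishing bound on the squared gradient norm for such a scheme. However, we show that the theorem is false as printed, so it cannot be proved unchanged. We correct one term, the one that measures data heterogeneity, and prove the resulting bound with one descent inequality and one induction. The corrected term is optimal, including its constant. The printed bound follows when the devices share one loss function or are sampled in proportion to their data. Like the original argument, this proof treats the aggregation weights as deterministic. A second short proof covers weights that adapt to the training process.

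## 1 Introduction

Federated Learning (FL) trains a common model on data that remain on edge devices (McMahan et al. 2017). Devices differ in speed, so asynchronous methods aggregate each upload on arrival, even though it was computed from a stale global model. FedASMU (Liu et al. 2024) counters staleness in two ways. The server tunes the weight of each upload, and each device merges a fresher global model into its own once during local training.

Theorem 1 of Liu et al. (2024) asserts that FedASMU converges to a critical point of the global loss. Its proof estimates four auxiliary quantities, bounds the drift between versions of the global model, and telescopes over local steps and global rounds. In the last summation, the error terms of a round are counted once instead of $T$ times, where $T$ is the number of rounds. With that factor restored, the staleness term alone exceeds the trivial bound given by the assumptions. Moreover, no other argument can prove the printed statement, because the algorithm can stay forever at the minimizer of a fast device.

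In this paper, we prove a corrected theorem without estimating any drift. Both aggregation steps are convex combinations, so neither produces a loss above that of its worse input. Staleness can therefore postpone progress but cannot create an error. Our contributions are the following.

- We give a short proof of the published bound with its heterogeneity term corrected (Theorem 1). The uncorrected bound follows for a common loss function and for proportional device sampling (Corollary 1).
- We treat weights that depend on the sampled data, which FedASMU uses but the original proof does not account for (Theorem 2).
- We refute the printed statement and show that the correction in Theorem 1 cannot be reduced (Proposition 1).

Section 2 reviews earlier work, and Section 3 fixes the system model. Section 4 contains the two proofs, Section 5 gives the counterexamples, and Section 6 concludes.

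## 2 Related Work

The closest analyses are those of FedAsync (Xie, Koyejo, and Gupta 2019) and FedASMU (Liu et al. 2024). Both compare the stale and current global models through a drift estimate. For FedAsync, this leaves a term proportional to the staleness and the server weight, so the weight is sent to zero. An extended version of FedASMU also asserts convergence to a critical point (Jia et al. 2025). Our comments on the proof concern the conference version.

Another line of work controls an asynchronous iteration by its worst recent iterate. The idea is classical (Bertsekas and Tsitsiklis 1989). It gives linear rates for recursions with a maximum over a delay window (Feyzmahdavian, Aytekin, and Johansson 2014; Feyzmahdavian and Johansson 2023), and step sizes that do not depend on the delays (Mishchenko, Iutzeler, and Malick 2020; Wu et al. 2023). Both of our inductions adapt this idea. The auxiliary sequence in Theorem 2 is in the spirit of perturbed iterate analysis (Mania et al. 2017).

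The bias caused by unequal participation is also known (Wang et al. 2020; Fraboni et al. 2023). For asynchronous Stochastic Gradient Descent (SGD), Mishchenko et al. (2022) obtain an additive heterogeneity term and explain why one is unavoidable. Mahran, Maranjyan, and Richtárik (2026) identify the frequency-weighted objective that this method targets. Koloskova, Stich, and Jaggi (2022) remove the bias by sampling devices at random, as we do in Corollary 1.

Our contribution is to apply the delay-window argument to the two aggregation steps of FedASMU, where it replaces the whole drift analysis, and to determine how the published theorem must change.

## 3 Asynchronous System Model

In this section, we recall the objective and the updates of FedASMU.

Device $i$ holds a fraction $p_i$ of the data and has a local loss $F_i$ on $\mathbb R^n$. The objective is to minimize $F=\sum_i p_iF_i$. Rounds $t=0,\dots,T-1$ count the accepted uploads, and Job $t$ is the local training whose result is aggregated in Round $t$.

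Job $t$ runs on Device $i_t$ and starts from the global model $w_{o_t}$. It performs $K_t$ steps
$$x\leftarrow x-\eta\nabla F_{i_t}(x;\zeta), \tag{1}$$
each with a fresh mini-batch $\zeta$. After $k_t$ of these steps, it merges a global model:
$$x\leftarrow(1-\beta_t)x+\beta_tw_{g_t}. \tag{2}$$
We set $\beta_t=0$ when nothing is merged. In FedASMU the merge is always followed by an SGD step, so $0\le k_t<K_t$. The job uploads its final model $u_t$, and the server computes
$$w_{t+1}=(1-\alpha_t)w_t+\alpha_tu_t. \tag{3}$$

Uploads with staleness above $\tau$ are discarded, so $t-\tau<o_t\le g_t\le t$. As in the original analysis, $0<\alpha_{\min}\le\alpha_t\le1$, $0\le\beta_t\le1$, and $K\le K_t\le K_{\max}$. Our $K$ and $K_{\max}$ are its $\mathcal L_{min}$ and $\mathcal L_{max}$.

The schedule $(o_t,K_t)$ is arbitrary but fixed. The devices $i_t$ are fixed or drawn independently of the mini-batch randomness. We distinguish two settings.

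- **Prescribed weights.** The values $\alpha_t,\beta_t,g_t,k_t$ are arbitrary but deterministic. The original proof treats them in this way, for instance by moving the weights outside expectations.
- **Adaptive weights.** Each of these values may depend on everything observed before it is chosen. In particular, $\alpha_t$ may depend on $u_t$. As in FedASMU, $k_t$ is chosen when the job starts.

## 4 Convergence Analysis

In this section, we state the assumptions and the published bound, and then prove the corrected bound in both settings.

### 4.1 Assumptions and the Published Bound

The following are the assumptions of Liu et al. (2024). They apply to every device $i$. Assumptions 3–5 apply to every $x$ in a set $W$ that contains the models produced by the algorithm.

**Assumption 1.** ($L$-smoothness) $F_i$ is differentiable, and $F_i(y)\le F_i(x)+\langle\nabla F_i(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

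**Assumption 2.** ($\mu$-strong convexity) $\langle\nabla F_i(x)-\nabla F_i(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, with $\mu>0$.

**Assumption 3.** (Unbiased sampling) $\mathbb E_\zeta\nabla F_i(x;\zeta)=\nabla F_i(x)$.

**Assumption 4.** (Bounded gradient) $\mathbb E_\zeta\|\nabla F_i(x;\zeta)\|^2\le G^2$.

**Assumption 5.** (Bounded variance) $\mathbb E_\zeta\|\nabla F_i(x;\zeta)-\nabla F(x)\|^2\le V^2$.

In Assumption 5 we have restored a missing $\nabla$, which the original proof uses. One cannot take $W=\mathbb R^n$, because Assumptions 2 and 4 would then contradict each other (Nguyen et al. 2018) and the theorem would be vacuous.

Let $w^*$ minimize $F$, and let $x_{t,l}$, $0\le l<K_t$, be the points at which Job $t$ evaluates gradients. Define
$$\varepsilon=\min_{t,l}\mathbb E\|\nabla F(x_{t,l})\|^2,\qquad \Delta=\mathbb E[F(w_0)-F(w_T)],\qquad B=\sup_{i,\;x\in W}\|\nabla F_i(x)-\nabla F(x)\|.$$
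By Jensen's inequality, $B\le V$, and $\|\nabla F_i\|,\|\nabla F\|\le G$ on $W$. Strong convexity then gives
$$\|x-w^*\|\le \frac G\mu,\qquad 0\le F(x)-F(w^*)\le\frac{G^2}{2\mu}\qquad(x\in W). \tag{4}$$
Hence all expectations below are finite, and $|\Delta|\le G^2/(2\mu)$.

With repeated terms merged, the published theorem states that, for $\eta=1/\sqrt T$ and $T=K^6$,
$$\varepsilon\le\frac{2\Delta}{\alpha_{\min}K^3}+\mathcal O\Big(\frac{K'V^2}{K^7}\Big)+\mathcal O(R), \tag{$\mathcal S$}$$
where $K'\in[K,K_{\max}]$ is the number of local steps of a device, and
$$R=G^2\Big(\frac{(1+L)K_{\max}}{K^3}+\frac{\tau K_{\max}}{K^7}+\frac{L\tau^2K_{\max}^2}{K^3}\Big).$$
The hidden constants are not specified there. We allow them to depend on $L$, $\mu$, and $\alpha_{\min}$.

### 4.2 Convergence with Prescribed Weights

**Theorem 1.** *Under Assumptions 1–5 with prescribed weights, for all $\eta>0$ and $T\ge1$,*
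$$\varepsilon\le\frac{2\tau\max\{\Delta,0\}}{\alpha_{\min}\eta T}+B^2+L\eta G^2. \tag{5}$$
*In particular, for $\eta=1/\sqrt T$ and $T=K^6$,*
$$\varepsilon\le\frac{2\Delta}{\alpha_{\min}K^3}+B^2+\frac{LG^2}{K^3}+\frac{\tau G^2}{\mu\alpha_{\min}K^3}. \tag{6}$$

*Proof.* Let $d=\frac\eta2(\varepsilon-B^2-L\eta G^2)$. Formula 5 is immediate if $d\le0$, so assume $d>0$.

Fix $x=x_{t,l}$. Since $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$,
$$2\,\mathbb E\langle\nabla F(x),\nabla F_{i_t}(x)\rangle\ge\varepsilon-B^2. \tag{7}$$
By Assumptions 1, 3, and 4, every SGD step therefore lowers the expected loss by at least $d$:
$$\mathbb EF\big(x-\eta\nabla F_{i_t}(x;\zeta)\big)\le\mathbb EF(x)-\frac\eta2(\varepsilon-B^2)+\frac{L\eta^2G^2}2=\mathbb EF(x)-d.$$

Write $f_t=\mathbb EF(w_t)$. By convexity, the expected loss just after the merge in Job $t$ is at most $\max\{f_{o_t},f_{g_t}\}$. At least one SGD step follows. Applying convexity to Formula 3, we get
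$$f_{t+1}\le(1-\alpha_t)f_t+\alpha_t\big(\max\{f_{o_t},f_{g_t}\}-d\big).$$

Let $\rho=\alpha_{\min}/\tau$. We claim that $f_t\le f_0-\rho td$, which is clear for $t=0$. If it holds up to $t$, then $o_t,g_t\ge t-\tau+1$ gives
$$f_{t+1}\le f_0-\rho td-\alpha_t\big(1-\rho(\tau-1)\big)d\le f_0-\rho(t+1)d,$$
because $1-\rho(\tau-1)\ge1/\tau$. Thus $\rho Td\le\Delta$, which is Formula 5.

Formula 6 follows from $\eta=K^{-3}$, $\eta T=K^3$, and $\tau\max\{\Delta,0\}\le\Delta+\tau|\Delta|\le\Delta+\tau G^2/(2\mu)$. ∎

The last two terms of Formula 6 are $\mathcal O(R)$. Their sum is at most $R$ itself once $K^2\ge1/(L\mu\alpha_{\min})$. Since $B^2\le K'V^2/K$, Theorem 1 proves $(\mathcal S)$ with a single change: **the denominator of the $V^2$ term is $K$ instead of $K^7$.** The difference is exactly the factor $T=K^6$ lost in the original summation. In two cases, no change is needed.

**Corollary 1.** *Under Assumptions 1–5 with prescribed weights, $(\mathcal S)$ holds as printed, even without its $V^2$ term, in either of the following cases:*

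1. *all devices have the same loss function;*
2. *the devices $i_t$ are drawn independently with $\Pr(i_t=i)=p_i$.*

In the first case $B=0$. The second case only requires another estimate in Formula 7, which we give in the Appendix.

### 4.3 Convergence with Adaptive Weights

Adaptive weights can be correlated with the gradient noise, so they cannot be taken out of an expectation. We instead run the induction on each sample path and take expectations at the end.

**Theorem 2.** *Suppose Assumptions 1–5 hold with adaptive weights and $\beta_t\le\beta_{\max}\le1$. Let $N=(1-\beta_{\max})K+\beta_{\max}$ and $\sigma=\min\{V,G\}$. For $\eta=1/\sqrt T$, $T=K^6$, and $K^2\ge L$,*
$$\max\big\{\varepsilon,\ \mathbb E\|\nabla F(w_T)\|^2\big\}\le\frac{4L^2}{\mu^2}\Big(B^2+\frac{4\tau\sigma^2}{\alpha_{\min}N}+\frac{2\tau G^2}{\mu\alpha_{\min}K^3}\Big). \tag{8}$$

*Proof.* We use one textbook fact: a convex function that satisfies the inequality of Assumption 1 with constant $c$ has a $c$-Lipschitz gradient (Nesterov 2004, Theorem 2.1.5). Let $\theta=1-\eta\mu$, and note that $\eta\mu K\le\eta LK\le1$. Applied to $\frac12\|x\|^2-\eta F(x)$, the fact shows that $\Phi(x)=x-\eta\nabla F(x)$ is $\theta$-Lipschitz.

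Let $h(x)$ be the squared distance from $x$ to the ball with center $w^*$ and radius $B/\mu$. Then $h$ is convex and $\sqrt h$ is 1-Lipschitz.

First, consider $k\ge1$ consecutive SGD steps $x_0,\dots,x_k$ on Device $i$. We condition on the history at their start, which determines $x_0$ and $k$. Define
$$y_0=x_0,\qquad y_{l+1}=\Phi(y_l)-\eta\big(\nabla F_i(x_l)-\nabla F(x_l)\big).$$
Then $\|y_{l+1}-w^*\|-B/\mu\le\theta(\|y_l-w^*\|-B/\mu)$, so $\sqrt{h(y_k)}\le\theta^k\sqrt{h(x_0)}$.

The difference $x_{l+1}-y_{l+1}$ equals $\Phi(x_l)-\Phi(y_l)$ plus a conditionally centered vector with second moment at most $\eta^2\sigma^2$. Hence
$$\mathbb E\|x_k-y_k\|^2\le\eta^2\sigma^2\sum_{l<k}\theta^{l}=(1-\theta^k)\frac{\eta\sigma^2}\mu.$$
Squaring $\sqrt{h(x_k)}\le\theta^k\sqrt{h(x_0)}+\|x_k-y_k\|$ and using the convexity of the square, we obtain
$$h(x_k)\le\theta^kh(x_0)+z,\qquad z=\frac{\|x_k-y_k\|^2}{1-\theta^k},\qquad\mathbb Ez\le\frac{\eta\sigma^2}\mu. \tag{9}$$
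For $k=0$, the same bounds hold with $z=0$.

Next, apply Formula 9 before and after the merge in Job $t$, and apply convexity at the merge. With $H_t=\max\{h(w_{o_t}),h(w_{g_t})\}$ and $\delta=\eta\mu N/2\le\frac12$, this gives
$$h(u_t)\le\big((1-\beta_t)\theta^K+\beta_t\theta\big)H_t+z_t\le(1-\delta)H_t+z_t,$$
where $z_t\ge0$ and $\mathbb Ez_t\le2\eta\sigma^2/\mu$. The second inequality uses $\theta^j\le1-\eta\mu j/2$ for $j\le K$.

Now let $q=1-\alpha_{\min}\delta/\tau$, $M_0=h(w_0)$, and $M_{t+1}=qM_t+z_t$. We claim that $h(w_t)\le M_t$ on every sample path. Suppose this holds up to $t$. Since $M_{s+1}\ge qM_s$, $q\ge1-\delta/\tau$, and $(1-\delta/\tau)^\tau\ge1-\delta$,
$$H_t\le q^{1-\tau}M_t\le\frac{1-\delta/\tau}{1-\delta}M_t. \tag{10}$$
Convexity then yields $h(w_{t+1})\le(1-\alpha_t\delta/\tau)M_t+z_t\le M_{t+1}$, which proves the claim.

Finally, $q^{T-1}\le\frac1T\sum_{s<T}q^s\le\frac1{T(1-q)}$, and $M_0\le G^2/\mu^2$ by Formula 4. Thus, for $t\in\{T-1,T\}$,
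$$\mathbb EM_t\le\frac1{1-q}\Big(\frac{G^2}{\mu^2T}+\frac{2\eta\sigma^2}\mu\Big)\le\frac1{\mu^2}\Big(\frac{2\tau G^2}{\mu\alpha_{\min}K^3}+\frac{4\tau\sigma^2}{\alpha_{\min}N}\Big).$$
We have $h(w_T)\le M_T$. The point $x_{T-1,0}$ is a convex combination of $w_{o_{T-1}}$ and $w_{g_{T-1}}$, so $h(x_{T-1,0})\le2M_{T-1}$ by Formula 10. Formula 8 now follows from $\|\nabla F(x)\|^2\le2L^2\big(B^2/\mu^2+h(x)\big)$. ∎

To compare Theorem 2 with $(\mathcal S)$, note that $|\Delta|/K^3$ and $\tau G^2/K$ are both $\mathcal O(R)$. In the excluded case $K^2<L$, we simply have $\varepsilon\le G^2\le R$. Hence, for adaptive weights and every $K$:

- With no further restriction, $(\mathcal S)$ holds with its $V^2$ term replaced by $\mathcal O(\tau V^2)$.
- If $\beta_{\max}<1$, it holds with that term replaced by $\mathcal O(B^2)$, and so it holds as printed for a common loss function. Here the hidden constants also depend on $\beta_{\max}$.

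## 5 Counterexamples

In this section, we show that the printed bound fails and that the corrections above are needed.

### 5.1 Setup

All examples use a scalar model, samples $y\in\{-1,1\}$, and the loss $\frac12(w-y)^2$. We take $K_t=K_{\max}=K$, $\eta=K^{-3}$, $T=K^6$, and a fixed $\tau$. Every update is a convex combination of points of $W=[-1,1]$. Assumptions 1–5 therefore hold with $L=\mu=1$, $G=2$, and some $V\le2$. For a fixed $\alpha_{\min}$, the right-hand side of $(\mathcal S)$ is $\mathcal O(1/K)$.

### 5.2 Evaluation of the Published Bound

**Proposition 1.** *For every $K\ge2$, there are instances with $\alpha_{\min}=1/3$ and*

1. *a slow device and the weight rule of FedASMU, where $\varepsilon=B^2=V^2=1$;*
2. *uniformly random devices, constant weights, and no discarded upload, where $\varepsilon\ge1/4$;*
3. *a common loss function and adaptive weights with $\beta_t=1$, where $\varepsilon\ge1/8$.*

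*Proof.* (1) Device 1 holds the sample $1$ and Device 2 holds the sample $-1$. Thus $\nabla F(w)=w$ and $B=V=1$. Let $w_0=1$, and let Device 2 be so slow that all its uploads exceed the staleness limit. Device 1 only sees zero gradients, so $w_t=x_{t,l}=1$ throughout and $\varepsilon=1$. The iterates of Device 2 stay within $2/K^2$ of $1$, so counting them would not rescue the bound.

It remains to check the weights. FedASMU uses $\alpha_t=\mu_\alpha\xi_t/(1+\mu_\alpha\xi_t)$, where $\xi_t$ is a control parameter $\iota$ plus a nonnegative multiple of another control parameter $\lambda$. The gradients of its server control parameters are proportional to differences $u_s-w_s$, which vanish here. The initial values $\iota=1/\mu_\alpha$ and $\lambda\ge0$ therefore never change, and $\alpha_t\ge1/2$.

(2) Device 1 holds three copies of $1$ and Device 2 holds one copy of $-1$, so $\nabla F(w)=w-\frac12$. Let $w_0=0$, $\tau=1$, $\alpha_t=\frac12$, and $\beta_t=0$, and choose one device uniformly and independently in each round. The law of the process is invariant under $w\mapsto-w$. Hence $\mathbb Ex_{t,l}=0$, and Jensen's inequality gives $\varepsilon\ge\frac14$.

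(3) Every device holds both samples and draws one per step, so $\nabla F(w)=w$ and $B=0$. Let $w_0=\frac12$, $g_t=t$, $k_t=K-1$, and $\beta_t=1$. Then $u_t=w_t-\eta(w_t-y_t)$, where $y_t$ is the last sample of the job. Choose $\alpha_t=1$ if $y_t=1$, and $\alpha_t=\frac13$ otherwise. This gives
$$\mathbb Ew_{t+1}=\mathbb Ew_t-\frac{2\eta}3\Big(\mathbb Ew_t-\frac12\Big),$$
so $\mathbb Ew_t=\frac12$ for all $t$. Therefore $\mathbb Ex_{t,l}\ge\frac12(1-\eta)^K\ge\frac38$, and $\varepsilon\ge\frac9{64}>\frac18$. ∎

Each of the first two instances refutes $(\mathcal S)$ as $K\to\infty$. The first also shows that the coefficient $1$ of $B^2$ in Theorem 1 is optimal, and that $K'V^2/K^a$ cannot serve as the heterogeneity term for any $a>1$. The third shows that, for general adaptive rules, the printed rate can fail without the condition $\beta_{\max}<1$, even when $B=0$.

## 6 Conclusion

The published convergence theorem of FedASMU is false for heterogeneous data. With one term corrected optimally, it follows from the descent inequality, convexity, and an induction over the rounds. The printed bound holds for a common loss function and for proportional sampling. A pathwise induction extends the analysis to adaptive weights.

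## Appendix

### Details for Proportional Sampling

*Proof of Corollary 1, case 2.* Fix $x=x_{t,l}$. Let $y=w_{o_t}$ if $x$ precedes the merge, and let $y=(1-\beta_t)w_{o_t}+\beta_tw_{g_t}$ otherwise. Then $y-x$ is a sum of at most $K_{\max}$ stochastic gradients with coefficients in $[0,\eta]$. Hence $e=\|x-y\|$ satisfies $\mathbb Ee^2\le(\eta K_{\max}G)^2$.

Let $b=\nabla F_{i_t}-\nabla F$. The point $y$ is determined by Jobs $0,\dots,t-1$ and is therefore independent of $i_t$. Since $\sum_ip_i\nabla F_i=\nabla F$, we get $\mathbb E\langle\nabla F(y),b(y)\rangle=0$.

By the fact quoted in the proof of Theorem 2, $\nabla F$ is $L$-Lipschitz and $b$ is $2L$-Lipschitz. Also, $\|b(x)\|\le2G$ and $\|\nabla F(y)\|\le G+Le$. Thus
$$\big|\langle\nabla F(x),b(x)\rangle-\langle\nabla F(y),b(y)\rangle\big|\le Le\cdot2G+(G+Le)\cdot2Le.$$
Taking expectations and writing $s=L\eta K_{\max}$, we obtain
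$$\mathbb E\langle\nabla F(x),\nabla F_{i_t}(x)\rangle\ge\varepsilon-(4s+2s^2)G^2.$$
So Formula 7 holds with $(8s+4s^2)G^2$ in place of $B^2$. The proof of Theorem 1 uses $B$ only through Formula 7, so Formula 6 holds with the same replacement. For $\eta=K^{-3}$, we have $(8s+4s^2)G^2\le(8+4L)R$, which gives $(\mathcal S)$. ∎
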